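\documentclass[twocolumn,amsmath,amssymb,floatfix,pra,eqsecnum]{revtex4}
\usepackage{amsmath,amssymb,bm,url}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\def\F{{\mathbb{F}}}
\def\C{{\mathbb{C}}}
\def\one{{\mathbf{1}}}
\def\cA{{\mathcal{A}}}
\def\cR{{\mathcal{R}}}
\def\cC{{\mathcal{C}}}
\newcommand{\pf}[1]{\medskip\noindent{\it #1.}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{The tensor square of every parity Kochen-Specker set has zero-error capacity below the Lov\'{a}sz theta function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Kochen-Specker set of $q$ bases defines a classical channel whose entanglement-assisted zero-error capacity meets the Lov\'{a}sz bound $\log q$. Apart from a few very symmetric sets, it has not been known whether long unassisted codes can do as well. We show that they cannot once the set is tensored with itself, provided that its contradiction is a parity argument or, more generally, an inconsistent linear system. For the $k$-th tensor power of Peres's 24 rays the unassisted capacity lies between $\log 5^k$ and $\log(5^k+k5^{k-1})$, against $\log 6^k$ with entanglement. We also determine exactly when the fractional Haemers bound separates the two capacities for some tensor power, and deduce a separation for high powers of Peres's 33 rays in dimension three. The case $k=1$ remains open.
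\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A noisy channel can be used without any error if the sender keeps to inputs that never produce the same output. Shannon \cite{shannon} showed that the best rate of such communication is $\log\Theta(G)$, where $G$ is the confusability graph of the channel and $\Theta(G)$ is the growth rate of the independence numbers of its strong powers. The two standard upper bounds on this number are the theta function $\vartheta(G)$ of Lov\'{a}sz \cite{lov} and the rank bound of Haemers \cite{haemers}.

Cubitt, Leung, Matthews, and Winter \cite{clmw} discovered that shared entanglement can help. They start from a Kochen-Specker (KS) set \cite{ks} of $q$ orthonormal bases and take its orthogonality graph as $G$. One use of the channel then carries $q$ messages with entanglement and fewer without it. In their main example, built on the 24 rays of Peres \cite{peres}, the two numbers are six and five.

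Beigi \cite{beigi} and Duan, Severini, and Winter \cite{dsw} proved that $\vartheta$ remains an upper bound when entanglement is allowed, so the assisted capacity of each of these channels is exactly $\log q$. Both papers leave the unassisted capacity open, and Beigi proposed to compute it and compare it with $\vartheta$. The issue is whether the KS contradiction survives block coding, or whether long classical codes make up for the loss. The theta function cannot decide this, precisely because it bounds the assisted capacity too.

We answer this question for the $k$-th tensor powers, $k\geq 2$, of every KS set whose contradiction is linear. This class contains all parity proofs, and the argument also covers all linear system games. For each such power the unassisted capacity is strictly below the assisted one (Theorem~\ref{thm:linear}). For the $k$-th power of the example of \cite{clmw} we obtain
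$$5^k\leq \Theta\leq 5^k+k5^{k-1},\qquad \vartheta=6^k,$$
so that already $\Theta\leq 35<36$ for $k=2$. We likewise find $\Theta$, up to a factor $k+1$, for the powers of every minimal KS set that has a parity proof (Theorem~\ref{thm:sharp}).

We then identify what makes such separations possible. The fractional Haemers bound over a field beats $q^k$ for some $k$ if and only if a tensor power of the algebra of the associated game, taken over that field, violates the rank condition (Theorem~\ref{thm:criterion}). In particular, any derivation of $1=0$ in this algebra, of any degree, yields an upper bound on capacity. We apply this to Peres's 33 rays in dimension three, for which the entangled protocol needs only product measurements by the sender on pairs of qutrits. We do not settle the case $k=1$, and the capacity of the 24-vertex graph itself remains unknown.\\

\noindent{\bf Related works.} That entanglement can raise the asymptotic capacity was first shown by Leung {\it et al.} \cite{lmmor}, for the root systems $E_7$ and $E_8$ and for symplectic graphs. Families based on Hadamard matrices followed in \cite{bbg,bblps}. These are the works closest to ours, and we take from them the idea of playing a rank bound in positive characteristic against a strategy over $\C$. In each of them the matrix of low rank comes from the special geometry of the graph. Ours is built from the proof of the contradiction alone. The general results connecting KS sets with channels \cite{clmw,mss} concern one channel use. The recent bounds of Li \cite{li} and of Mghirbi and Douglas \cite{md}, and the complex Haemers bound \cite{lz}, all hold for the entangled protocols considered here, and so cannot separate the two capacities.

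Rank bounds with a one-sided pattern of zeros come from the theory of Sperner capacity \cite{cfgls,alon}. The device of fixing a total weight in a tensor power, used in Lemma~\ref{lem:tri}, is the one by which degenerations are removed in algebraic complexity \cite{bini,strassen}. Game algebras over $\C$ were introduced in \cite{hmps}. The proof of Theorem~\ref{thm:criterion} uses a form of Higman's linearization \cite{higman}, and was guided by the reading of the Haemers bound as linear index coding \cite{bbjk}.

\section{Kochen-Specker channels}\label{sec:def}

In the strong power $G^{\boxtimes n}$, which describes $n$ uses of a channel, two distinct words are adjacent if their letters are equal or adjacent in every position. We write $\alpha(G)$ for the independence number, and $\alpha^{\ast}(G)$ for the number of messages that one use can carry without error given finite-dimensional entanglement. Put
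$$\Theta(G)=\lim_n\alpha(G^{\boxtimes n})^{1/n},\quad \Theta^{\ast}(G)=\lim_n\alpha^{\ast}(G^{\boxtimes n})^{1/n}.$$
By \cite{beigi,dsw} we have $\Theta\leq\Theta^{\ast}\leq\vartheta$, and by \cite{lov} $\vartheta(G)$ is at most the number of cliques needed to cover the vertices of $G$.

From now on the vertex set $X$ of $G$ comes with a partition into $q$ nonempty cliques $X_1,\dots,X_q$. This is a game with question set $\{1,\dots,q\}$, in which $X_a$ lists the answers to question $a$ and edges join the losing pairs of answers. A \emph{perfect quantum strategy} is a family of orthogonal projections $p_x$ on some $\C^d$, $d\geq1$, such that
\begin{align}
p_x^2=p_x,\quad p_xp_y&=0 \quad\text{for adjacent } x,y,\label{eq:orth}\\
\sum_{x\in X_a}p_x&=1\quad\text{for every } a.\label{eq:complete}
\end{align}
Such a strategy gives $\alpha^{\ast}(G)\geq q$ \cite{clmw,mss}. To send $a$, Alice measures her half of a maximally entangled state with $\{p_x^{\rm T}: x\in X_a\}$ and feeds the outcome $x$ to the channel. Bob's state is then supported on $p_x$. The inputs consistent with his output form a clique, so he can distinguish the corresponding states and learn $x$.

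Given orthonormal bases $B_1,\dots,B_q$ of $\C^d$, regarded as sets of rays, let $X_a=\{(a,v):v\in B_a\}$ and join $(a,v)$ to $(b,v')$ when $v\perp v'$. The projections onto the rays form a perfect quantum strategy. Following \cite{clmw}, we call the bases a \emph{KS set} if $\alpha(G)<q$. The set is \emph{minimal} if no proper subfamily of its bases is a KS set, and in that case $\alpha(G)=q-1$.

The $k$-th tensor power of the set consists of the $q^k$ product bases $B_{a_1}\otimes\cdots\otimes B_{a_k}$. Two product vectors are orthogonal when some pair of factors is. Hence the graph of the tensor power is the \emph{disjunctive power} $G^{\vee k}$, in which two words of $X^k$ are adjacent if their letters are adjacent in at least one position. For a general game, $G^{\vee k}$ is its $k$-fold parallel repetition. It is the graph of a single new channel, which may itself be used many times, and should not be confused with $G^{\boxtimes k}$.

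The sets $X_{a_1}\times\cdots\times X_{a_k}$ partition $G^{\vee k}$ into $q^k$ cliques. Products of independent sets are independent, so
\begin{equation}\label{eq:lower}
\Theta(G^{\vee k})\geq\alpha(G)^k.
\end{equation}
Tensor products of perfect quantum strategies are perfect. Therefore, if $G$ has such a strategy,
\begin{equation}\label{eq:assisted}
\Theta^{\ast}(G^{\vee k})=\vartheta(G^{\vee k})=q^k.
\end{equation}

A \emph{linear refutation} of $G$ over a field $\F$ consists of an inconsistent system of equations
\begin{equation}\label{eq:system}
\sum_{v\in V_a}m_{av}z_v=c_a,\qquad a=1,\dots,q,
\end{equation}
and, for each $a$ and each $x\in X_a$, a solution $(x(v))_{v\in V_a}$ of the $a$-th equation. We require that nonadjacent vertices agree on all the variables they share.

There are two main examples. In a \emph{linear system game} \cite{cm} over a finite field, $X_a$ is the set of all solutions of the $a$-th equation and adjacency means disagreement. If the system has no solution, it is its own refutation. A \emph{parity KS set} is a family of an odd number of bases in which every ray occurs an even number of times. Here we take one variable for each ray and the equations $\sum_{v\in B_a}z_v=1$ over $\F_2$, whose sum is $0=1$. The vertex $(a,v)$ assigns $1$ to $v$ and $0$ to the rest of $B_a$. If $(a,v)$ and $(b,v')$ disagree on a common ray, then that ray is one of $v,v'$ and is orthogonal to the other, so the vertices are adjacent.

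The example of \cite{clmw} is of the first kind. Peres's 24 rays are the joint eigenvectors of the three rows and three columns of the Mermin-Peres magic square \cite{mermin,peres}. Their orthogonality graph $G_{24}$ is the graph of the linear system asking for a $3\times3$ matrix over $\F_2$ with all row sums $0$ and all column sums $1$. Any five of these equations can be satisfied, so $q=6$ and $\alpha(G_{24})=5$.

\section{The Haemers bound}\label{sec:haemers}

An $X\times X$ matrix $M$ over $\F$ \emph{fits} $G$ if its diagonal entries are nonzero and $M_{xy}=0$ for all distinct nonadjacent $x,y$. Let $H_\F(G)$ be the least rank of such a matrix. Haemers \cite{haemers} proved that $\Theta(G)\leq H_\F(G)$ for every field.

Let $G[t]$ be the graph obtained by replacing each vertex with $t$ mutually nonadjacent copies, copies of adjacent vertices being adjacent. Replacing the letters of a zero-error code by their copies in all possible ways shows that $\Theta(G[t])\geq t\,\Theta(G)$. Hence
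\begin{equation}\label{eq:frac}
\Theta(G)\leq H^f_\F(G):=\inf_t\frac{H_\F(G[t])}{t}.
\end{equation}
This is the fractional Haemers bound \cite{blasiak,bc}. Note that $G[t]^{\vee k}=G^{\vee k}[t^k]$.

We shall use matrices with only part of the required zeros. Call $M$ \emph{triangular} for $G$, with heights $h:X\to\{0,\dots,L\}$, if its diagonal entries are nonzero and $M_{xy}=0$ whenever $x,y$ are distinct and nonadjacent with $h(x)\leq h(y)$.

\begin{lem}\label{lem:tri}
Let $M$ be triangular for $G$, with heights in $\{0,\dots,L\}$.
\begin{itemize}
\item[\rm(a)] If $M$ has rank at most $r$, then
$$H_\F(G^{\vee k})\leq(kL+1)r^k.$$
\item[\rm(b)] Suppose that $L=1$ and $M=M_0+M_1+M_2$, where the summands have ranks at most $1,r_1,r_2$. Suppose also that $M_1$ vanishes on the columns of height $0$, and $M_2$ on the rows of height $1$. Then, with $r=1+r_1+r_2$,
$$H_\F(G^{\vee k})\leq r^k+kr^{k-1}.$$
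\end{itemize}
\end{lem}

\pf{Proof} Let the height of a word be the sum of the heights of its letters. For $0\leq j\leq kL$ let $N_j$ be the principal submatrix of $M^{\otimes k}$ on the words of height $j$, and let $N=\bigoplus_jN_j$. The diagonal entries of $N$ are nonzero.

Let $(x_i)$ and $(y_i)$ be distinct nonadjacent words with $\prod_iM_{x_iy_i}\neq0$. In \emph{every} position where they differ, $x_i$ and $y_i$ are nonadjacent, and so $h(x_i)>h(y_i)$. The two words therefore have different heights. Thus $N$ fits $G^{\vee k}$, and (a) follows since each $N_j$ has rank at most $r^k$.

For (b), expand $M^{\otimes k}$ into $3^k$ terms, and consider a term with $n_i$ factors equal to $M_i$. Its rank is at most $r_1^{n_1}r_2^{n_2}$. It contributes to $N_j$ only if $n_1\leq j$ and $n_2\leq k-j$, which leaves $n_0+1$ values of $j$. Summing $(n_0+1)r_1^{n_1}r_2^{n_2}$ over all terms gives $kr^{k-1}+r^k$. \done

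\section{Main results}\label{sec:main}

\begin{thm}\label{thm:linear}
If $G$ has a linear refutation over some field, then for every $k\geq2$
$$\Theta(G^{\vee k})\leq\Big(q-\frac12\Big)^k+\frac k2\Big(q-\frac12\Big)^{k-1}<q^k.$$
If $G$ also has a perfect quantum strategy, and in particular if it is the graph of a parity KS set, then for every $k\geq 2$
$$\Theta(G^{\vee k})<\Theta^{\ast}(G^{\vee k})=\vartheta(G^{\vee k}).$$
\end{thm}

\begin{thm}\label{thm:sharp}
Let $k\geq1$.
\begin{itemize}
\item[\rm(a)] For the graph of Peres's 24 rays,
$$5^k\leq\Theta(G_{24}^{\vee k})\leq5^k+k5^{k-1}.$$
\item[\rm(b)] For the graph $G$ of a parity KS set with $q$ bases,
$$\Theta(G^{\vee k})\leq(k+1)(q-1)^k.$$
If the set is minimal, or more generally if $\alpha(G)=q-1$, then also $\Theta(G^{\vee k})\geq(q-1)^k$.
\end{itemize}
\end{thm}

Part (b) applies, for instance, to the 18 rays and nine bases of \cite{cega}. There the rays $(1,1,0,0)$, $(1,0,1,0)$, $(1,0,0,1)$ and $(1,1,1,1)$ are pairwise nonorthogonal and meet eight bases. So $\Theta$ lies between $8^k$ and $(k+1)8^k$, while $\Theta^{\ast}=9^k$.

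The plan of the proofs is as follows. The partition into cliques gives a fitting matrix of rank $q$. The contradiction lets us remove one dimension from it, at the price of spoiling the zeros on one side of the diagonal. Lemma~\ref{lem:tri} repairs this in a disjunctive power for a factor linear in $k$, whereas the saved dimension gains a factor exponential in $k$. We first do this for a rectangular version of the magic square.

\begin{lem}\label{lem:rect}
Let the vertices of a graph $\Gamma$ be partitioned into cliques $\cR_1,\dots,\cR_m,\cC_1,\dots,\cC_n$, and let $\beta\in\F^n$ satisfy $\sum_b\beta_b=1$. Suppose that
\begin{itemize}
\item[\rm(1)] each $x\in\cR_a$ carries a vector $g(x)\in\F^n$ with $\sum_bg_b(x)=0$,
\item[\rm(2)] each $y\in\cC_b$ carries a vector $f(y)\in\F^m$ with $\sum_af_a(y)=\beta_b$,
\item[\rm(3)] $g_b(x)=f_a(y)$ whenever $x\in\cR_a$ and $y\in\cC_b$ are nonadjacent.
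\end{itemize}
Then $H_\F(\Gamma^{\vee k})\leq r^k+kr^{k-1}$, where $r=m+n-1$.
\end{lem}

\pf{Proof} Give height $0$ to the vertices of the $\cR_a$ and height $1$ to those of the $\cC_b$. Write $e_a,e_b$ for standard basis vectors and $\one$ for the all-ones vector. To each vertex $z$ attach $\sigma(z)\in\F^n$ and $\tau(z)\in\F^m$ by
$$
(\sigma(z),\tau(z))=\begin{cases}(0,e_a)&\text{if }z\in\cR_a,\\ (e_b,f(z))&\text{if }z\in\cC_b.\end{cases}
$$
For $x\in\cR_a$ and any $z$ set
\begin{align*}
(M_0)_{xz}&=\delta_{a1}\,\one\cdot\tau(z),\\
(M_1)_{xz}&=-g(x)\cdot\sigma(z),\\
(M_2)_{xz}&=(e_a-\delta_{a1}\one)\cdot\tau(z),
\end{align*}
and for $y\in\cC_b$ and any $z$ set
\begin{align*}
(M_0)_{yz}&=\one\cdot\tau(z),\\
(M_1)_{yz}&=(e_b-\beta)\cdot\sigma(z),\\
(M_2)_{yz}&=0.
\end{align*}
The matrix $M_0$ has rank at most one. The vectors $g(x)$ and $e_b-\beta$ have coordinate sum zero, so $M_1$ has rank at most $n-1$. The $m$ vectors $e_a-\delta_{a1}\one$ add up to zero, so $M_2$ has rank at most $m-1$. By construction $M_1$ vanishes on the columns of height $0$, and $M_2$ on the rows of height $1$.

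Let $M=M_0+M_1+M_2$. For $x\in\cR_a$, $x'\in\cR_{a'}$, $y\in\cC_b$ and $y'\in\cC_{b'}$ we find
\begin{align*}
M_{xx'}&=\delta_{aa'},\\
M_{xy}&=f_a(y)-g_b(x),\\
M_{yy'}&=\beta_{b'}+(\delta_{bb'}-\beta_{b'})=\delta_{bb'}.
\end{align*}
Distinct nonadjacent vertices lie in different cliques. Together with (3), this shows that $M$ is triangular for $\Gamma$, and Lemma~\ref{lem:tri}(b) applies. \done

\pf{Proof of Theorem~\ref{thm:linear}} Put $m_{av}=0$ for $v\notin V_a$. Since \eqref{eq:system} is inconsistent, there are $\lambda_b\in\F$ with
$$\sum_b\lambda_bm_{bv}=0\ \text{ for all } v,\qquad\sum_b\lambda_bc_b=1.$$
Partition $\bigcup_aV_a$ into possibly empty sets $W_a\subseteq V_a$. In $\Gamma=G[2]$, let $\cR_a$ and $\cC_a$ be the first and the second copy of $X_a$. Set $\beta_b=\lambda_bc_b$, and for $x\in\cR_a$ and $y\in\cC_b$ define
\begin{align*}
g_{b'}(x)&=\lambda_{b'}\sum_{v\in W_a\cap V_{b'}}m_{b'v}\,x(v),\\
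f_{a'}(y)&=\lambda_b\sum_{v\in W_{a'}\cap V_b}m_{bv}\,y(v).
\end{align*}
Condition (1) of Lemma~\ref{lem:rect} holds by the choice of $\lambda$, and (2) holds because $y$ solves the $b$-th equation. If $x$ and $y$ are nonadjacent in $\Gamma$, they are copies of equal or nonadjacent vertices of $G$. They then agree on $V_a\cap V_b$, which gives (3). Consequently
$$H_\F\big(G^{\vee k}[2^k]\big)\leq(2q-1)^k+k(2q-1)^{k-1}.$$
Dividing by $2^k$ and using \eqref{eq:frac} gives the stated bound. It consists of the first two terms in the binomial expansion of $((q-\frac12)+\frac12)^k$, so it is less than $q^k$ for $k\geq2$. The last assertion follows from \eqref{eq:assisted}. \done

\pf{Proof of Theorem~\ref{thm:sharp}} Both lower bounds are instances of \eqref{eq:lower}. For the upper bound in (a), apply Lemma~\ref{lem:rect} to $G_{24}$ itself over $\F_2$, with $m=n=3$ and $\beta=(1,1,1)$. The vectors $g(x)$ and $f(y)$ are the contents of the row $x$ and of the column $y$.

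For (b) we again work over $\F_2$. Fix a ray $v$ of the set, let $T=\{a:v\in B_a\}$, and let $\F_2^T\subseteq\F_2^q$ be the space of vectors supported on $T$. There are $|T|\geq 2$ vertices with ray $v$. Call one of them \emph{high} and another one \emph{low}.

Since $|T|$ is even, the indicator vector $\one_T$ has even weight. We can therefore choose a basis $(\psi_x)$ of $\F_2^T$, indexed by these vertices, such that $\psi_x=\one_T$ for the high vertex and $\psi_x$ has odd weight only for the low vertex. Let $(\phi_x)$ be the dual basis of $\F_2^T$, so that $\phi_x\cdot\psi_y=\delta_{xy}$. Then $\phi_x\cdot\one=\phi_x\cdot\one_T$ equals $1$ exactly when $x$ is high, and $\one\cdot\psi_y=1$ exactly when $y$ is low.

Do this for every ray. With $J$ the $q\times q$ all-ones matrix, define
$$M_{xy}=\phi_x^{\rm T}(I+J)\psi_y=\phi_x\cdot\psi_y+(\phi_x\cdot\one)(\one\cdot\psi_y).$$
As $q$ is odd, $(I+J)\one=0$, and $M$ has rank at most $q-1$. No vertex is both high and low, so $M_{xx}=1$.

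Let $x,y$ be distinct and nonadjacent. Either they have the same ray, or their rays are distinct and nonorthogonal and so lie in no common basis. In both cases $\phi_x\cdot\psi_y=0$. Hence $M_{xy}\neq0$ only if $x$ is high and $y$ is low. Giving height $1$ to the high vertices and $0$ to all others makes $M$ triangular, and Lemma~\ref{lem:tri}(a) finishes the proof. \done

\section{Beyond linear contradictions}\label{sec:criterion}

The \emph{game algebra} $\cA_\F(G)$ is the unital associative $\F$-algebra with generators $p_x$, $x\in X$, and relations \eqref{eq:orth} and \eqref{eq:complete}. No commutativity or positivity is imposed.

An algebra \emph{violates the rank condition} \cite{lam} if for some $s\geq0$ there are matrices $Y$ and $Z$ over it, of sizes $(s+1)\times s$ and $s\times(s+1)$, with $YZ=I_{s+1}$. The case $s=0$ says that $1=0$. A violation is preserved by unital homomorphisms. So it is impossible in an algebra that has a nonzero finite-dimensional representation.

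\begin{thm}\label{thm:criterion}
For every graph $G$ partitioned into $q$ cliques and every field $\F$, the following are equivalent.
\begin{itemize}
\item[\rm(i)] For some $j\geq1$, the algebra $\cA_\F(G)^{\otimes j}$ violates the rank condition.
\item[\rm(ii)] For some $k\geq1$, $H^f_\F(G^{\vee k})<q^k$.
\item[\rm(iii)] There is $0<c<q$ such that $H^f_\F(G^{\vee k})\leq c^k$ for all large $k$.
\end{itemize}
In particular, if $\cA_\F(G)=0$ for some field $\F$, then $\Theta(G^{\vee k})\leq c^k$ for some $c<q$ and all large $k$.
\end{thm}

\begin{cor}\label{cor:33}
Let $G$ be the graph of the 16 orthogonal bases formed by Peres's 33 rays in dimension three. There is $c<16$ such that $\Theta(G^{\vee k})\leq c^k$ for all large $k$, whereas $\Theta^{\ast}(G^{\vee k})=16^k$.
\end{cor}

The main task is to turn an identity between noncommutative polynomials, of arbitrary degree, into a matrix of scalars. We pass through a system of linear equations. Call a finite-dimensional $\F$-vector space $V$, with operators $p_x$ satisfying \eqref{eq:orth}, a \emph{partial strategy}. Consider homogeneous linear equations over $\F$ in a finite set of unknowns, each of which has a \emph{type} $x\in X$. We call the system \emph{rigid} if, in every partial strategy, the only solution in which all unknowns of each type $x$ lie in $p_xV$ is the zero solution.

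For example, with one unknown $w_x$ of each type, the $q$ equations $\sum_{x\in X_a}w_x=0$ are rigid. The next lemma uses a violation of the rank condition to save one equation, and the one after it converts the saving into a triangular matrix.

\begin{lem}\label{lem:system}
If $\cA_\F(G)$ violates the rank condition, then for some $t$ there is a rigid system of $qt-1$ equations with $t$ unknowns of each type.
\end{lem}

\pf{Proof} Lift $Y$ and $Z$ to the algebra defined by \eqref{eq:orth} alone. For a word $u=x_1\cdots x_n$ write $p_u=p_{x_1}\cdots p_{x_n}$, with $p_\emptyset=1$, and put $D_a=1-\sum_{x\in X_a}p_x$. Every entry of $I-YZ$ is a linear combination of terms $p_{u'}D_ap_u$, and we may write $Z_{ji}=\sum_uz_{jiu}p_u$ with $z_{jiu}\in\F$. Choose $\ell\geq 1$ larger than the length of every word in these expressions.

For $1\leq i\leq s+1$, $x\in X$ and $|u|<\ell$, introduce an unknown $w_{i,xu}$ of type $x$. If there are $n_\ell$ words of length less than $\ell$, this gives $t=(s+1)n_\ell$ unknowns of each type. Use $w_{i,\emptyset}$ as an abbreviation for $\sum_{x\in X_1}w_{i,x}$, and impose
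\begin{align}
\sum_{x\in X_a}w_{i,xu}&=w_{i,u}&&\text{for all $i$, $a$ and $|u|<\ell$,}\label{eq:tree}\\
\sum_{i,u}z_{jiu}\,w_{i,u}&=0&&\text{for $1\leq j\leq s$.}\label{eq:Z}
\end{align}
The $s+1$ equations \eqref{eq:tree} with $a=1$ and $u=\emptyset$ hold identically. That leaves $qt-(s+1)+s=qt-1$ equations.

Take a solution of the required kind in a partial strategy, and put $\xi_i=w_{i,\emptyset}$. Since $X_a$ is a clique, applying $p_x$ with $x\in X_a$ to \eqref{eq:tree} gives $w_{i,xu}=p_xw_{i,u}$. By induction $w_{i,u}=p_u\xi_i$. Now \eqref{eq:tree} says that $D_ap_u\xi_i=0$ for $|u|<\ell$, so $(I-YZ)\xi=0$. Equation \eqref{eq:Z} says that $Z\xi=0$. Hence $\xi=0$, and every unknown vanishes. \done

\begin{lem}\label{lem:decode}
If there is a rigid system of $r$ equations with $t$ unknowns of each type, then there is a triangular matrix for $G[t]$ of rank at most $r$.
\end{lem}

\pf{Proof} Let $U\subseteq\bigoplus_{x\in X}\F^t$ be the space of scalar solutions, and let $\pi_x$ be the projection onto the summand of type $x$. For a subspace $W\subseteq U$ define
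\begin{align*}
W^x&=\{u\in W:\pi_yu=0\text{ for all $y$ adjacent to $x$}\},\\
W'&=\{u\in W:\pi_xu\in\pi_x(W^x)\text{ for all }x\}.
\end{align*}

We claim that $W'=W$ only if $W=0$. If $W'=W$, then $\pi_x(W^x)=\pi_x(W)$ for each $x$. Choose a linear right inverse $\rho_x:\pi_x(W)\to W^x$ of $\pi_x$, and let $E_x=\rho_x\pi_x$, an operator on $W$. Then $\pi_xE_x=\pi_x$, and $\pi_yE_x=0$ for $y$ adjacent to $x$. So the $E_x$ satisfy \eqref{eq:orth}, and their transposes $p_x$ make the dual space $W^{\ast}$ a partial strategy. The coordinate functionals, restricted to $W$, solve the system because $W\subseteq U$. Those of type $x$ are fixed by $p_x$ because $\pi_xE_x=\pi_x$. By rigidity they all vanish, and $W=0$.

Hence the chain $U_0=U$, $U_{l+1}=U_l'$ reaches $U_L=0$ for some $L$. For each $x$ the subspaces $\pi_x(U_l^x)$ of $\F^t$ decrease with $l$ and are zero at $l=L$. Choose a basis $\varphi_{x,1},\dots,\varphi_{x,t}$ of $(\F^t)^{\ast}$ and heights $h(x,i)\in\{0,\dots,L\}$ such that, for every $l$, the members of height at most $l$ form a basis of the annihilator of $\pi_x(U_l^x)$. Composed with $\pi_x$, these functionals are coordinates $\varphi_\nu$ on $\bigoplus_x\F^t$, indexed by the vertices $\nu=(x,i)$ of $G[t]$. By induction on $l$,
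$$U_l=\{u\in U:\varphi_\mu(u)=0\text{ whenever }h(\mu)<l\}.$$

Let $\nu=(x,i)$ have height $l$. Then $\varphi_\nu$ vanishes on $U_l^x$. That space is the common kernel of the $r$ linear forms of the system and of those $\varphi_\mu$ for which $\mu$ is adjacent to $\nu$ or $h(\mu)<l$. So $\varphi_\nu$ lies in their span. In other words, some linear combination of the $r$ forms equals $\sum_\mu M_{\nu\mu}\varphi_\mu$, where $M_{\nu\nu}=1$ and every other nonzero coefficient has $\mu$ adjacent to $\nu$ or $h(\mu)<h(\nu)$. The resulting matrix $M$ is triangular for $G[t]$, and its rows lie in a space of dimension at most $r$. \done

\pf{Proof of Theorem~\ref{thm:criterion}} Write $\cA=\cA_\F(G)$ and $\cA_j=\cA_\F(G^{\vee j})$. We first check that there are unital homomorphisms in both directions between $\cA_j$ and $\cA^{\otimes j}$. One sends the generator of the word $(x_1,\dots,x_j)$ to $p_{x_1}\otimes\cdots\otimes p_{x_j}$.

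For the other, take a tuple $\bm a$ of questions, a position $i$ and $x\in X_{a_i}$. Let $Q^{\bm a}_{i,x}\in\cA_j$ be the sum of the generators in the clique of $\bm a$ whose $i$-th letter is $x$. If $a_i=b_i$ and $x\neq y$, then $Q^{\bm a}_{i,x}Q^{\bm b}_{i,y}=0$. By \eqref{eq:complete} it follows that
$$Q^{\bm a}_{i,x}=Q^{\bm a}_{i,x}Q^{\bm b}_{i,x}=Q^{\bm b}_{i,x},$$
so we may drop the superscript. For fixed $i$ the $Q_{i,x}$ satisfy the relations of $\cA$. For $i\neq i'$ the elements $Q_{i,x}$ and $Q_{i',y}$ commute, since both can be written with the generators of one clique. This defines the second homomorphism. Thus $\cA_j$ violates the rank condition if and only if $\cA^{\otimes j}$ does.

(i)$\Rightarrow$(ii). Apply Lemmas~\ref{lem:system} and~\ref{lem:decode} to $G^{\vee j}$, which has $q^j$ cliques. They give a triangular matrix for $G^{\vee j}[t]$ of rank at most $q^jt-1$. By Lemma~\ref{lem:tri}(a),
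$$H^f_\F(G^{\vee jn})\leq(nL+1)\,(q^j-1/t)^n,$$
and this is less than $q^{jn}$ for large $n$.

(ii)$\Rightarrow$(i). For some $t$ there is a matrix of rank $r<tq^k$ that fits $G^{\vee k}[t]$. Rescale its rows so that its diagonal entries are $1$, and factor it through $\F^r$. For each word $x\in X^k$ we obtain a $t\times r$ matrix $S_x$ and an $r\times t$ matrix $T_x$, with $S_xT_x=I_t$ and with $S_xT_y=0$ for distinct nonadjacent $x,y$. Over $\cA_k$ put
$$Y_{\bm a}=\sum_xS_x\,p_x,\qquad Z_{\bm a}=\sum_xT_x\,p_x,$$
where $x$ runs over the clique of $\bm a$. For $x\neq y$ either $S_xT_y=0$ or $p_xp_y=0$, and therefore $Y_{\bm a}Z_{\bm b}=\delta_{\bm a\bm b}I_t$. So the identity matrix of size $tq^k$ factors over $\cA_k$ with inner dimension $r$. Keeping $r+1$ of its rows and the same columns gives a violation of the rank condition.

(ii)$\Leftrightarrow$(iii). A Kronecker product of fitting matrices fits the disjunctive product, so $H^f_\F(G^{\vee k})$ is submultiplicative in $k$. Also $H^f_\F(G)\leq q$. If $H^f_\F(G^{\vee k})=\gamma<q^k$, then $H^f_\F(G^{\vee(nk+i)})\leq\gamma^nq^i$ for $0\leq i<k$. This gives (iii) for any $c$ strictly between $\gamma^{1/k}$ and $q$. The converse is immediate.

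The last assertion follows from (iii) and \eqref{eq:frac}. \done

\pf{Proof of Corollary~\ref{cor:33}} Let $(i,j,l)$ run over the orderings of $(1,2,3)$, and let $s,s'=\pm1$. Put
$$u^s=se_i+\sqrt2\,e_l,\qquad w^{s,s'}=se_i+s'e_j+\sqrt2\,e_l.$$
The 16 bases of \cite{peres} are, with repetitions,
\begin{gather*}
\{e_1,e_2,e_3\},\qquad\{e_l,\ e_i+e_j,\ e_i-e_j\},\\
\{e_j,\ u^s,\ \sqrt2\,e_i-se_l\},\\
\{w^{s,s'},\ w^{-s,-s'},\ se_i-s'e_j\}.
\end{gather*}
By Theorem~\ref{thm:criterion} and \eqref{eq:assisted} it suffices to show that $\cA=\cA_{\F_2}(G)$ is zero. If a ray $v$ lies in bases $a$ and $b$, then $p_{(a,v)}=p_{(a,v)}p_{(b,v)}=p_{(b,v)}$, as in the previous proof. We denote this element by $[v]$. Now fix $(i,j,l)$.

Suppose that $\xi\in\cA$ satisfies $[u^+]\xi=[u^-]\xi=\xi$. Each of the four rays $\sqrt2\,e_i\pm e_j\pm e_l$ is orthogonal to $u^+$ or to $u^-$, so its idempotent annihilates $\xi$. Two of these rays form a basis with $e_j-e_l$, and the other two with $e_j+e_l$. Hence $\xi=[e_j-e_l]\xi=[e_j+e_l]\xi$. As these two rays are orthogonal, $\xi=0$.

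Let $\eta^{s,s'}=[w^{s,s'}][e_l]$. The bases of the last kind give
\begin{equation}\label{eq:eta}
\eta^{+,+}+\eta^{-,-}=\eta^{+,-}+\eta^{-,+}=[e_l].
\end{equation}
Since $\sqrt2\,e_i-se_l$ is orthogonal to $w^{s,s'}$, the bases of the third kind give $(1-[e_j])\eta^{s,s'}=[u^s]\eta^{s,s'}$. By \eqref{eq:eta},
$$(1-[e_j])(\eta^{+,+}-\eta^{+,-})=(1-[e_j])(\eta^{-,+}-\eta^{-,-}).$$
The left side is fixed by $[u^+]$ and the right side by $[u^-]$, so both are zero. Multiplying by $[e_l]$ on the left yields $[e_l]\eta^{+,+}=[e_l]\eta^{+,-}$. Exchanging $i$ and $j$ yields $[e_l]\eta^{+,+}=[e_l]\eta^{-,+}$. Using \eqref{eq:eta} once more,
$$[e_l]=[e_l](\eta^{+,-}+\eta^{-,+})=2\,[e_l]\eta^{+,+}=0.$$
This holds for each $l$, and so $1=[e_1]+[e_2]+[e_3]=0$. \done

\section{Discussion}

The last computation shows where the separation comes from. The orthogonality relations alone force the transition probability between $e_l$ and $w^{+,+}$ to be $1/2$. This is harmless over $\C$ and impossible in characteristic two. Theorem~\ref{thm:criterion} says that whenever a game has a perfect quantum strategy but its algebra vanishes over some field, its high parallel repetitions give channels whose capacity is raised by entanglement.

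Several questions remain. The first is that of \cite{beigi,dsw} for a single copy. For $k=1$ our bounds give only $5\leq\Theta(G_{24})\leq6$. The disjunctive power enters in Lemma~\ref{lem:tri}, where two nonadjacent words are nonadjacent in every position in which they differ. In a strong power this is guaranteed in just one position.

Second, Theorem~\ref{thm:criterion} characterizes the reach of the fractional Haemers bound, and not the capacity itself. If a KS set has a finite-dimensional solution of \eqref{eq:orth} and \eqref{eq:complete} over every field, that bound equals $q^k$ for all its powers. We do not know whether $\alpha(G)<q$ always implies $\Theta(G^{\vee k})<q^k$ for some $k$. Such a statement would be a parallel repetition theorem for zero-error capacity. Theorem~\ref{thm:linear} proves it for linear system games, with $k=2$.

Finally, for the game of a minimally inconsistent linear system we have confined the growth rate of $\Theta(G^{\vee k})$ to the interval $[q-1,\,q-\frac12]$. For the magic square it equals $q-1$, and it would be good to know whether this is always so.

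\begin{thebibliography}{99}

\bibitem{shannon} C. E. Shannon, IRE Trans. Inf. Theory {\bf 2}(3), 8 (1956).

\bibitem{lov} L. Lov\'{a}sz, IEEE Trans. Inf. Theory {\bf 25}, 1 (1979).

\bibitem{haemers} W. Haemers, IEEE Trans. Inf. Theory {\bf 25}, 231 (1979); Colloq. Math. Soc. J\'{a}nos Bolyai {\bf 25}, 267 (1978).

\bibitem{clmw} T. S. Cubitt, D. Leung, W. Matthews, and A. Winter, Phys. Rev. Lett. {\bf 104}, 230503 (2010).

\bibitem{ks} S. Kochen and E. P. Specker, J. Math. Mech. {\bf 17}, 59 (1967).

\bibitem{peres} A. Peres, J. Phys. A {\bf 24}, L175 (1991).

\bibitem{beigi} S. Beigi, Phys. Rev. A {\bf 82}, 010303(R) (2010).

\bibitem{dsw} R. Duan, S. Severini, and A. Winter, IEEE Trans. Inf. Theory {\bf 59}, 1164 (2013).

\bibitem{lmmor} D. Leung, L. Man\v{c}inska, W. Matthews, M. Ozols, and A. Roy, Commun. Math. Phys. {\bf 311}, 97 (2012).

\bibitem{bbg} J. Bri\"{e}t, H. Buhrman, and D. Gijswijt, Proc. Natl. Acad. Sci. USA {\bf 110}, 19227 (2013).

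\bibitem{bblps} J. Bri\"{e}t, H. Buhrman, M. Laurent, T. Piovesan, and G. Scarpa, IEEE Trans. Inf. Theory {\bf 61}, 1124 (2015).

\bibitem{mss} L. Man\v{c}inska, G. Scarpa, and S. Severini, IEEE Trans. Inf. Theory {\bf 59}, 4025 (2013).

\bibitem{li} Y. Li, {\it Entanglement-assisted Shannon capacity can be smaller than the Lov\'{a}sz theta function}, arXiv:2612.15316.

\bibitem{md} N. Mghirbi and S. Douglas, {\it The Lov\'{a}sz number is not alone: a continuum of R\'{e}nyi points in the entanglement-assisted spectrum of graphs}, arXiv:2610.20775.

\bibitem{lz} Y. Li and J. Zuiddam, IEEE Trans. Inf. Theory {\bf 67}, 416 (2021).

\bibitem{cfgls} A. R. Calderbank, P. Frankl, R. L. Graham, W.-C. W. Li, and L. A. Shepp, J. Algebraic Combin. {\bf 2}, 31 (1993).

\bibitem{alon} N. Alon, European J. Combin. {\bf 19}, 1 (1998).

\bibitem{bini} D. Bini, Calcolo {\bf 17}, 87 (1980).

\bibitem{strassen} V. Strassen, J. Reine Angew. Math. {\bf 375/376}, 406 (1987).

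\bibitem{hmps} J. W. Helton, K. P. Meyer, V. I. Paulsen, and M. Satriano, New York J. Math. {\bf 25}, 328 (2019).

\bibitem{higman} G. Higman, Proc. London Math. Soc. (2) {\bf 46}, 231 (1940).

\bibitem{bbjk} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, IEEE Trans. Inf. Theory {\bf 57}, 1479 (2011).

\bibitem{cm} R. Cleve and R. Mittal, in {\it Proc. ICALP 2014}, Lecture Notes in Computer Science {\bf 8572}, 320 (2014).

\bibitem{mermin} N. D. Mermin, Phys. Rev. Lett. {\bf 65}, 3373 (1990).

\bibitem{blasiak} A. Blasiak, {\it A graph-theoretic approach to network coding}, Ph.D. thesis, Cornell University (2013).

\bibitem{bc} B. Bukh and C. Cox, IEEE Trans. Inf. Theory {\bf 65}, 3340 (2019).

\bibitem{cega} A. Cabello, J. M. Estebaranz, and G. Garc\'{\i}a-Alcaine, Phys. Lett. A {\bf 212}, 183 (1996).

\bibitem{lam} T. Y. Lam, {\it Lectures on Modules and Rings} (Springer, New York, 1999), Sec.~1.

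\end{thebibliography}

\end{document}
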